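# Compact State Spaces of Distinguished Ensemble Systems: Finiteness, and Classification for Simple Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distinguished ensemble system, in the sense of X. Chen, is built from a finite set of vector fields closed under Lie bracket and a finite set of functions closed under differentiation along those fields, both up to scaling. Chen constructed such data on semi-simple Lie groups and left open the existence of the functions on homogeneous spaces. We ask the converse question: what does the presence of the functions force upon the state space?

We show that in each dimension only finitely many compact connected manifolds carry a distinguished ensemble system. In dimension three there are exactly four. By contrast, in each dimension $d\ge3$, infinitely many carry distinguished vector fields.

We then determine, for every compact simple Lie algebra, all representations that contain a finite spanning set preserved up to scaling by a distinguished set of the algebra. They fall into four families, one of which occurs only for matrix algebras whose size is a power of $2$. This settles the existence problem on homogeneous spaces of compact simple Lie groups, with the vector fields taken from the Lie algebra of the group. Among the simply connected symmetric spaces of these groups, the answer is negative exactly for the types FI and EVIII.

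## 1 Introduction

In ensemble control, a continuum of systems is steered by a common input and observed through averaged outputs. Chen [1] isolated an algebraic structure under which such an ensemble is both controllable and observable, and proposed it as a principle for system design. To use the principle, one needs to know on which state spaces it is available and which observation functions it permits. We study these two questions for compact state spaces.

### 1.1 The model and the question

The systems of [1] have the form
$$
\dot x_\sigma=f_0(x_\sigma,\sigma)+\sum_{i,s}u_{i,s}(t)\rho_s(\sigma)f_i(x_\sigma),\qquad y^j(t)=\int_\Sigma\phi^j(x_\sigma(t))\,d\sigma ,
$$
where $x_\sigma$ lies in a manifold $M$ and $\sigma$ in a compact parameter space $\Sigma$. The system is *distinguished* if the $\rho_s$ satisfy a separation condition and the sets $F=\{f_i\}$ and $\Phi=\{\phi^j\}$ are *weakly jointly distinguished*. The main requirement is that each $[f_i,f_j]$ be a multiple of a single $f_k$, and each $f_i\phi^j$ a multiple of a single $\phi^k$. The full definition is recalled in §2.1.

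A distinguished system is approximately ensemble path-controllable and weakly ensemble observable [1, §3.2]. The condition on the $\rho_s$ can always be met, so existence depends on $M$ alone. We ask:

> *Which compact manifolds carry such a pair $(F,\Phi)$, and which representations of the Lie algebra spanned by $F$ can occur in the span of $\Phi$?*

If linear combinations were allowed in place of multiples, every homogeneous space of a compact semi-simple group would qualify, since each embeds equivariantly in a representation. The actual answer is far more restrictive.

### 1.2 Examples

*1)* On $S^2$, the three coordinate rotation fields preserve $\{x,y,z\}$ up to scaling. They also preserve
$$\{xy,\ yz,\ zx,\ x^2-y^2,\ y^2-z^2,\ z^2-x^2\}.$$
We will see that no such set spans the spherical harmonics of any degree greater than two.

*2)* Every quotient of $\mathrm{SU}(2)$ by a finite subgroup carries distinguished vector fields. The lens space $L(4,1)$ also carries codistinguished functions. The lens space $L(3,1)$ and the Poincaré sphere do not, whichever distinguished vector fields are chosen.

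*3)* For $\mathfrak{su}(n)$, the representation $\mathrm{Sym}^2\mathbb C^n$ can always occur and $\mathrm{Sym}^3\mathbb C^n$ never can. The representation $\mathrm{Sym}^4\mathbb C^n$ can occur if and only if $n$ is a power of $2$.

### 1.3 Literature review

The closest works are [1] and [2]. Chen and Gharesifard [2] constructed a distinguished set in every semi-simple real Lie algebra. Chen [1] obtained weakly codistinguished functions on semi-simple groups from the adjoint representation; these separate points when the center is trivial. He also reduced the construction of such functions to that of finite invariant sets in representations, and treated $S^2$ by averaging. A commented-out passage in the arXiv source of [1] suggests classifying these representations. We know of no earlier non-existence theorem or classification.

Spanning sets closed under bracket up to scaling also appear in [3]. The case of Pauli operators is studied in [4, 5]. Ensemble controllability on Lie groups is treated by other methods in [6], and generation of vector fields on compact homogeneous spaces in [7]. In [8], harmonic polynomials of any positive degree are shown to give weak observability of Bloch ensembles. Our obstructions therefore concern the distinguished structure, and not observability itself.

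We borrow several ideas. Stabilizer vectors come from quantum error correction [9, 10], and the commutativity of fourth tensor powers of Pauli operators is central to [11]. The normal forms in §4.4, indexed by sets of orthogonal roots, are inspired by those for Brauer monoids of simply laced type [12]. The count that ends Lemma 4.8 is familiar from binary codes generated by words of weight four [13].

### 1.4 Outline of contribution and organization of the paper

*Finiteness.* In Section 3 we show that every element of a distinguished set of a compact Lie algebra belongs to an $\mathfrak{su}(2)$-triple within the set. Such a triple can act on the observation functions only with spins $0,\frac12,1,2$. This gives finiteness in each dimension, and the complete list in dimensions at most three (Theorem 3.1).

*Classification.* In Section 4 we find all representations that can occur for a compact simple Lie algebra (Theorem 4.1). We deduce an existence criterion for homogeneous spaces of compact simple groups. We also remove, for compact semi-simple groups, the assumption of trivial center made in [1].

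Section 2 fixes notation, and Section 5 concludes.

## 2 Definitions and Notations

### 2.1 Vector fields and functions

Manifolds are analytic, compact, connected, without boundary, and of positive dimension. For a subset $A$ of a vector space, $\mathbb R\cdot A$ denotes the set of real multiples of elements of $A$. It is a union of lines, not a linear span.

Following [1], a finite set $F$ of vector fields is **distinguished** if its values span every tangent space, $[f,f']\in\mathbb R\cdot F$ for all $f,f'\in F$, and each element of $F$ is a nonzero multiple of such a bracket. A finite set $\Phi$ of functions is **weakly codistinguished** to $F$ if:

- (C1) the differentials of its elements span every cotangent space;
- (C2) $f\phi\in\mathbb R\cdot\Phi$ for all $f\in F$ and $\phi\in\Phi$, and each element of $\Phi$ is a nonzero multiple of such a derivative.

It is **codistinguished** if, in addition,

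- (C3) it separates points.

When $F$ is distinguished, the pair $(F,\Phi)$ is accordingly called **(weakly) jointly distinguished**. Zero elements are always discarded.

### 2.2 Lie algebras and representations

*1. Closed sets.* Let $\mathfrak g$ be a compact Lie algebra. A finite spanning set $S\subset\mathfrak g\setminus\{0\}$ is **closed** if $[X,Y]\in\mathbb R\cdot S$ for all $X,Y\in S$. It is **distinguished** if, moreover, each of its elements is a multiple of such a bracket.

Let $\mathfrak g$ be semi-simple. Representations are finite dimensional, real or complex, and carry invariant inner products. A representation $V$ is **$S$-finite** if it has a finite subset $\Phi$, spanning $V$ over $\mathbb R$, with $Xv\in\mathbb R\cdot\Phi$ for all $X\in S$ and $v\in\Phi$. The adjoint representation is an example.

This property passes to direct sums and, by projection, to summands. A real representation has it if and only if its complexification does. Thus the $S$-finite representations are determined by
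$$\Lambda(S):=\{\lambda\ne0\mid V_\lambda\text{ is $S$-finite}\},$$
where $V_\lambda$ is the irreducible complex representation of highest weight $\lambda$. If a subalgebra $\mathfrak k$ is spanned by elements of $S$, then $S\cap\mathfrak k$ is closed in $\mathfrak k$, and $S$-finite representations restrict to $(S\cap\mathfrak k)$-finite ones.

*2. Levels.* For $\mathfrak g$ simple, let $\theta$ be the highest root. The **level** of $\lambda$ is $\ell(\lambda):=\lambda(\theta^\vee)$. We list the classical algebras as $\mathfrak{su}(n)$ and $\mathfrak{sp}(n)$ with $n\ge2$, and $\mathfrak{so}(n)$ with $n\ge7$. In the standard coordinates, the levels are $\lambda_1-\lambda_n$, $\lambda_1$, and $\lambda_1+\lambda_2$, respectively. Fundamental weights $\omega_j$ are numbered as in Bourbaki.

*3. Triples.* A **triple** consists of nonzero $X_1,X_2,X_3\in\mathfrak g$ with $[X_1,X_2]=X_3$, and cyclically. It is a triple *of $S$* if it lies in $\mathbb R\cdot S$. Its **characteristic** $h$ is the dominant element conjugate to each $2\mathrm iX_j$. The eigenvalues of $h$ on $V_\lambda$ are integers, symmetric about $0$, and the largest is $\lambda(h)$.

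### 2.3 Pauli operators

Let $\mathcal H_k$ be the space of complex functions of $\epsilon\in\{\pm1\}^k$. The **Pauli operators** form the group generated by the scalar $\mathrm i$, the multiplications by the $\epsilon_j$, and the sign changes of the variables. A **stabilizer vector** is a vector that spans a joint eigenspace of a commuting family of Pauli operators. We use the following standard facts [9, 10].

- (P1) Up to complex scalars, $\mathcal H_k$ has finitely many stabilizer vectors. The nonzero values of any one of them differ by powers of $\mathrm i$.
- (P2) A commuting family of Pauli operators has a joint eigenbasis of stabilizer vectors.
- (P3) The following operations send a stabilizer vector to a stabilizer vector or to $0$: applying $P$ or $1+P$, for $P$ a Pauli operator; permuting variables; tensoring with, or contracting one variable against, $(1,0)$, $(0,1)$ or $(1,\pm1)$.

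Let $\mathcal A_k$ consist of $0$ and the stabilizer vectors whose nonzero values have arguments in $\frac\pi4\mathbb Z$. This is a finite union of *real* lines, invariant under $e^{\mathrm i\pi/4}$. The operations in (P3) preserve the sets $\mathcal A_k$. This follows from (P1), because each new value is a sum of at most two old values multiplied by powers of $\mathrm i$.

## 3 Finiteness of Compact State Spaces

### 3.1 Statement of the result

**Theorem 3.1.** *For compact connected manifolds, the following hold:*

1. *If $(F,\Phi)$ is weakly jointly distinguished on $M$, then $F$ spans the Lie algebra of a compact semi-simple group acting transitively on $M$.*
2. *In each dimension, only finitely many manifolds, up to diffeomorphism, carry a weakly jointly distinguished pair.*
3. *In dimensions at most three, they are exactly*
$$S^2,\quad\mathbb{RP}^2,\quad S^3,\quad\mathbb{RP}^3,\quad L(4,1),\quad S^3/Q_8,$$
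*where $Q_8$ is the quaternion group. Each of them carries a jointly distinguished pair.*

The finiteness is caused by the functions. For $d\ge3$, the manifolds $L(p,1)\times(S^1)^{d-3}$ are homogeneous under $\mathrm{SU}(2)\times\mathrm{SL}(2,\mathbb R)^{d-3}$. All of them therefore carry distinguished vector fields [1, §4.5].

### 3.2 Triples and spins

In this subsection, $\mathfrak g$ is compact semi-simple and $S$ is closed.

**Lemma 3.2.** *Let $A$ be a skew-symmetric operator, and suppose that the vectors $A^jv$, $j\ge0$, lie on finitely many lines. Then $Av$ is zero or an eigenvector of $A^2$ with negative eigenvalue.*

*Proof.* Write $Av=\sum_{a>0}w_a$ with $A^2w_a=-a^2w_a$. If two of the $w_a$ were nonzero, the ratio of the norms of the corresponding components of $A^{2j+1}v$ would take infinitely many values. ∎

**Lemma 3.3.** *Every nonzero bracket of two elements of $S$ is proportional to a member of a triple of $S$. In particular, $S$ contains a distinguished set, and every element of a distinguished set is proportional to a member of one of its triples.*

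*Proof.* Let $Z=[X,Y]\neq0$. Put $Y':=[Z,X]$ and $X':=[Y',Z]$. We apply Lemma 3.2 three times.

First, $[X,Y']=-\operatorname{ad}(X)^2Z=aZ$ with $a>0$, so $Y'\ne0$. Next, since $Z$ is a multiple of $[Y',X]$, we have $[X',Y']=-\operatorname{ad}(Y')^2Z=bZ$ with $b>0$. Finally, $Y'=[Z,X]$ gives $[Z,X']=-\operatorname{ad}(Z)^2Y'=cY'$ with $c>0$. Hence
$$\big(X'/\sqrt{bc},\ Y'/\sqrt b,\ Z/\sqrt c\big)$$
is a triple. The elements of $S$ that are multiples of brackets span $[\mathfrak g,\mathfrak g]=\mathfrak g$, and therefore form a distinguished set. ∎

**Lemma 3.4.** *A triple of $S$ acts on an $S$-finite representation with spins in $\{0,\frac12,1,2\}$. Thus the eigenvalues of its characteristic lie in $\{0,\pm1,\pm2,\pm4\}$.*

*Proof.* By projection, each irreducible summand for the triple contains a finite spanning set that the triple preserves up to scaling. Suppose that a summand has spin $j\notin\{0,\frac12,1,2\}$. Let $|m\rangle$, for $-j\le m\le j$, be the standard eigenbasis of $X_3$.

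The images of the finite set under $X_3$ span the range of $X_3$. By Lemma 3.2, one of them is a nonzero vector $w$ in the span of $|j\rangle$ and $|{-j}\rangle$.

Now $X_1^2|{\pm j}\rangle$ is a combination of $|{\pm j}\rangle$ and $|{\pm(j-2)}\rangle$ with both coefficients nonzero. The four numbers $\pm j$, $\pm(j-2)$ are distinct and nonzero. So $X_3X_1^2w$ has nonzero components in two different eigenspaces of $X_3^2$. This contradicts Lemma 3.2. ∎

**Lemma 3.5.** *Let $\mathfrak g$ be simple, and let $h$ be the characteristic of a triple.*

1. *For every dominant weight $\lambda$, we have $\lambda(h)\ge\frac12\theta(h)\ell(\lambda)\ge\ell(\lambda)$.*
2. *Suppose that the triple is a triple of $S$ and that $\lambda\in\Lambda(S)$. Then $\theta(h)\in\{2,4\}$ and $\lambda(h)\in\{1,2,4\}$. If $\theta(h)=2$ and $\lambda(h)=4$, then no root takes the value $1$ on $h$.*

*Proof.* The reflection of $\lambda$ in $\theta$ is a weight of $V_\lambda$. Hence $\lambda(h)-\ell(\lambda)\theta(h)\ge-\lambda(h)$. Also $\theta(h)\ge2$. This proves item 1.

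The first assertion of item 2 follows from Lemma 3.4. Suppose that $\theta(h)=2$ and that some root takes the value $1$. Then some simple root takes the value $1$, so none takes the value $2$. Every weight of $V_\lambda$ is reached from $\lambda$ through a chain of weights differing by simple roots. The eigenvalues of $h$ on $V_\lambda$ are therefore consecutive integers. If $\lambda(h)=4$, they include $3$, contrary to Lemma 3.4. ∎

### 3.3 From functions to orbits

Let $G$ be a compact, connected, simply connected, semi-simple Lie group, and $K$ a proper closed subgroup. A distinguished set $S\subset\mathfrak g$ induces a distinguished set $F_S$ of vector fields on $G/K$.

**Proposition 3.6.** *There is a set of functions weakly codistinguished to $F_S$ if and only if $K$ is an open subgroup of the stabilizer $G_\xi$ of a vector $\xi$ in an $S$-finite representation. There is a codistinguished set if and only if $K=G_\xi$ for such a vector.*

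*Proof.* Let $\Phi$ be weakly codistinguished, with span $W$. Since $W$ is invariant under the vector fields, solving a linear differential equation shows that it is invariant under their flows. It is thus an $S$-finite representation of $G$, and so is $W^*\cong W$.

Evaluation defines an equivariant map $G/K\to W^*$. Let $\xi$ be the image of the base point. Condition (C1) says that this map is an immersion, that is, $K$ is open in $G_\xi$. Condition (C3) says that $K=G_\xi$.

Conversely, let $\xi\in V$ be given. We may regard $V$ as real and remove its trivial summands. Let $\Phi_0$ be a finite spanning set preserved by $S$ up to scaling. Let $\Phi_1$ be the set of nonzero vectors $Xv$ with $X\in S$ and $v\in\Phi_0$. It is again preserved up to scaling, and it spans $\mathfrak gV=V$. By Lemma 3.2, each $w=Xv\in\Phi_1$ is a nonzero multiple of $X(Xw)$, and $Xw\in\mathbb R\cdot\Phi_1$.

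Hence the functions $gK\mapsto\langle g\xi,w\rangle$, for $w\in\Phi_1$, satisfy (C2). They satisfy (C1) when $K$ is open in $G_\xi$, and (C3) when $K=G_\xi$. ∎

### 3.4 Proof of Theorem 3.1

*Item 1.* The span $\mathfrak g$ of $F$ is a finite dimensional perfect Lie algebra of complete vector fields. By Palais' theorem [14], it integrates to an action of the corresponding simply connected group $G$. All orbits are open, so the action is transitive.

As above, $G$ preserves the span $W$ of $\Phi$. It preserves the supremum norm on $W$, and hence an inner product. By (C1), $\mathfrak g$ acts faithfully on $W$. Thus $\mathfrak g$ is a perfect subalgebra of $\mathfrak{so}(W)$. It is therefore compact semi-simple, and $G$ is compact.

*Item 2.* Let $d=\dim M$. Since $G$ preserves a Riemannian metric, $\dim G\le d(d+1)/2$. So there are finitely many possible $G$.

Fix one, and let $\lambda\in\Lambda(F)$. For each simple ideal $\mathfrak g_j$, Lemma 3.3 provides a triple of $F$ with nonzero projection to $\mathfrak g_j$. Let $h$ be its characteristic, and let $\lambda^{(j)}$ and $h^{(j)}$ be the components of $\lambda$ and $h$ for $\mathfrak g_j$. Lemmas 3.4 and 3.5 give
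$$\ell(\lambda^{(j)})\le\lambda^{(j)}(h^{(j)})\le\lambda(h)\le4 .$$
So $\lambda$ lies in a finite set that depends only on $G$. By the Peter–Weyl theorem, the multiplicity of $V_\lambda$ in $W\otimes\mathbb C$ is at most $\dim V_\lambda$. Hence $W^*$ embeds in one fixed representation of $G$.

A linear representation of a compact Lie group has finitely many conjugacy classes of stabilizers [15, Ch. IV]. Each stabilizer has finitely many open subgroups. Item 2 now follows from Proposition 3.6.

*Item 3.* The bound on $\dim G$ excludes $d=1$. For $d=2$ it gives $G=\mathrm{SU}(2)$, so $M$ is $S^2$ or $\mathbb{RP}^2$. For $d=3$, either $\dim G=6$ or $G=\mathrm{SU}(2)$. In the first case the isometry group has maximal dimension, and $M$ is $S^3$ or $\mathbb{RP}^3$ [16, Thm. II.3.1].

In the second case, $M=G/K$ with $K\subset G_\xi$ and $G_\xi$ finite. By Lemma 3.4, the nontrivial components of $\xi$ lie in copies of $\mathbb C^2$, of $\mathbb R^3$, and of the space $\mathrm{Sym}^2_0\mathbb R^3$ of traceless symmetric matrices. A nonzero component in $\mathbb C^2$ makes $G_\xi$ trivial.

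Otherwise, note that a vector or symmetric matrix fixed by a rotation of order greater than two is fixed by all rotations about the same axis. The image of $G_\xi$ in $\mathrm{SO}(3)$ thus has exponent at most two. So $K$ is conjugate to a subgroup of $Q_8$, which gives the four listed 3-manifolds.

Conversely, a single triple preserves, up to scaling, the basis $\{1,\mathbf i,\mathbf j,\mathbf k\}$ of $\mathbb H=\mathbb C^2$ and the two sets in Example 1 of §1.2. The six manifolds are, in order, the orbits of
$$e_3,\quad\operatorname{diag}(1,1,-2),\quad1\in\mathbb H,\quad(e_1,e_2),\quad(e_3,D),\quad D,$$
where $D=\operatorname{diag}(1,-1,0)$. Proposition 3.6 completes the proof. ∎

## 4 Classification for Compact Simple Lie Algebras

### 4.1 Statement of the result

We define four **families** of nonzero dominant weights. An algebra may have more than one family.

| Family | Algebra | Condition on $\lambda$ |
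|---|---|---|
| I | types $A$, $D$, $E$; also $\mathfrak g_2$ and $\mathfrak{so}(7)$ | $\ell(\lambda)\le2$ |
| II | $\mathfrak{so}(n)$, $n\ge7$ | $\lambda_1\in\{\frac12,1,2\}$ |
| III | $\mathfrak{su}(n)$, $\mathfrak{sp}(n)$, $\mathfrak{so}(n)$, with $n$ a power of $2$ ($n\ge16$ for $\mathfrak{so}(n)$) | $\lambda(h_*)\in\{1,2,4\}$ |
| IV | $\mathfrak{sp}(n)$ | $\lambda_1+\lambda_2\le2$ |
| IV | $\mathfrak f_4$ | $\dim V_\lambda\in\{26,52\}$ |

For $\mathfrak{su}(n)$, $h_*=(1,\dots,1,-1,\dots,-1)$ has $n/2$ entries of each sign. For $\mathfrak{sp}(n)$ and $\mathfrak{so}(n)$, $h_*=(1,\dots,1)$. The image of a family under an automorphism of the Dynkin diagram is also called a family.

**Theorem 4.1.** *Let $\mathfrak g$ be a compact simple Lie algebra.*

1. *For every distinguished set $S\subset\mathfrak g$, the set $\Lambda(S)$ is contained in a family.*
2. *Every family is contained in $\Lambda(S)$ for some distinguished set $S$.*

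*Thus a representation is $S$-finite for some distinguished $S$ if and only if the highest weights of its nontrivial constituents lie in a single family.*

For a family $\mathcal F$ and a closed subgroup $K\subset G$, let $K^{\mathcal F}\supset K$ be the subgroup that fixes every $K$-fixed vector of every $V_\lambda$ with $\lambda\in\mathcal F$.

**Corollary 4.2.** *Let $G$ be compact, simple and simply connected, and $K$ a proper closed subgroup. The space $G/K$ carries a weakly jointly distinguished pair $(F_S,\Phi)$, for some distinguished $S\subset\mathfrak g$, if and only if $\dim K^{\mathcal F}=\dim K$ for some family $\mathcal F$. It carries a jointly distinguished pair of this form if and only if $K^{\mathcal F}=K$ for some $\mathcal F$.*

**Corollary 4.3.**

1. *Every compact connected semi-simple Lie group, whatever its center, carries a jointly distinguished pair.*
2. *Let $G/K$ be a simply connected symmetric space of a compact simple group $G$. It carries a weakly jointly distinguished pair $(F_S,\Phi)$, for some distinguished $S\subset\mathfrak g$, if and only if $(\mathfrak g,\mathfrak k)$ is neither $(\mathfrak f_4,\mathfrak{sp}(3)\oplus\mathfrak{su}(2))$ nor $(\mathfrak e_8,\mathfrak{so}(16))$.*

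We prove item 1 of Theorem 4.1 in §4.2, item 2 in §§4.3–4.5, and the corollaries in §4.6.

### 4.2 Proof of necessity

We first treat two special kinds of closed sets. We then show that the weights we must exclude force $S$ to be of one of these kinds.

*Minuscule triples.* Call a triple **minuscule** if $\operatorname{ad}h$ has only the eigenvalues $0,\pm2$. Then $h/2$ is a minuscule coweight conjugate to its negative. The possibilities are:

- $h=h_*$ in $\mathfrak{su}(n)$ with $n$ even, or in $\mathfrak{sp}(n)$;
- $h=(2,0,\dots,0)$ in $\mathfrak{so}(n)$, or $h=(1,\dots,1,\pm1)$ when $4\mid n$;
- one class in $\mathfrak e_7$, for which the centralizer of the triple is $\mathfrak f_4$ [17, §13.1].

In particular, $\mathfrak f_4$ has no minuscule triple.

**Lemma 4.4.** *Let $S$ be closed in a simple $\mathfrak g$. The centralizer $\mathfrak c$ of a minuscule triple of $S$ is spanned by elements of $S$.*

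*Proof.* Write $\mathfrak g=\mathfrak c\oplus\mathfrak m$, where $\mathfrak m$ is a sum of copies of the spin one representation $\mathbb R^3$. Let $\mathfrak m_j$ be the kernel of $\operatorname{ad}X_j$ in $\mathfrak m$. The operator $\operatorname{ad}X_2\operatorname{ad}X_1$ maps $\mathfrak g$ onto $\mathfrak m_1$, and similarly for the other indices. So each $\mathfrak m_j$ is spanned by elements of $S$.

The automorphisms $\exp(\pi\operatorname{ad}X_j)$ define a $(\mathbb Z/2)^2$-grading $\mathfrak g=\mathfrak c\oplus\mathfrak m_1\oplus\mathfrak m_2\oplus\mathfrak m_3$. The subspace $\mathfrak m+[\mathfrak m,\mathfrak m]$ is a nonzero ideal, and hence equals $\mathfrak g$. It follows that $\mathfrak c=\sum_j[\mathfrak m_j,\mathfrak m_j]$. ∎

Call a nonzero element of a classical algebra **isoclinic** if its square is scalar in the defining representation.

**Lemma 4.5.** *Let $\mathfrak g\ne0$ be $\mathfrak{su}(N)$, $\mathfrak{so}(N)$ or $\mathfrak{sp}(N/2)$, acting on $\mathbb C^N$; small values of $N$ are allowed. If $\mathfrak g$ has a closed set of isoclinic elements, then $N$ is a power of $2$.*

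*Proof.* An isoclinic element is traceless, so $N$ is even. This settles $N\le5$.

For $N\ge6$ the algebra is simple, and the set has a triple. Its characteristic has just two eigenvalues on $\mathbb C^N$. Hence $\mathbb C^N=\mathbb C^2\otimes\mathbb C^{N/2}$, with the triple acting on the first factor, and the triple is minuscule. Its centralizer is $\mathfrak{su}(N/2)$, $\mathfrak{sp}(N/4)$ or $\mathfrak{so}(N/2)$, respectively, acting on the second factor. By Lemma 4.4, the centralizer has a closed set of isoclinic elements. We conclude by induction. ∎

*Long elements.* Let $\mathfrak g$ be simple of rank at least two. Call $X\neq0$ **long** if, after scaling, $\mathrm iX$ is conjugate to $\theta^\vee$. With this scaling, the $(-4)$-eigenspace of $\operatorname{ad}(X)^2$ is a plane. Together with $X$, it spans a subalgebra $\mathfrak s_X\cong\mathfrak{su}(2)$. We have the orthogonal decomposition
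$$\mathfrak g=\mathfrak s_X\oplus\mathfrak c_X\oplus\mathfrak m_X,$$
where $\mathfrak c_X$ is the centralizer of $\mathfrak s_X$, and $\mathfrak m_X\ne0$ is the $(-1)$-eigenspace of $\operatorname{ad}(X)^2$.

**Lemma 4.6.** *Let $S$ be closed, and let $X\in S$ be long.*

1. *Both $\mathfrak m_X$ and $\mathfrak s_X\oplus\mathfrak c_X$ are spanned by elements of $S$.*
2. *If $Y\in S$ has a nonzero component $Y_1$ in $\mathfrak m_X$, then its component in $\mathfrak s_X$ vanishes, and $Y_1\in\mathbb R\cdot S$.*

*Proof.* The brackets $[X,Y]$, for $Y\in S$, span the range of $\operatorname{ad}X$. By Lemma 3.2, each lies in $\mathfrak m_X$ or in the above plane. So both of these spaces are spanned by elements of $S$. Since $\mathfrak m_X+[\mathfrak m_X,\mathfrak m_X]$ is an ideal, $[\mathfrak m_X,\mathfrak m_X]=\mathfrak s_X\oplus\mathfrak c_X$. This proves item 1.

Choose $X'\in S$ in the plane. It is long and defines the same decomposition. If $Y$ had nonzero components in both $\mathfrak m_X$ and $\mathfrak s_X$, then $[X,Y]$ or $[X',Y]$ would too, contrary to Lemma 3.2. It follows that $Y_1=-[X,[X,Y]]$. ∎

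**Lemma 4.7.** *Suppose that every element of a closed set of $\mathfrak{sp}(n)$, $n\ge2$, is long or isoclinic. Then the set contains an isoclinic element, and $n$ is a power of $2$.*

*Proof.* If no element is long, apply Lemma 4.5. The long elements are the quaternionic matrices of rank one. If $X$ is long, every nonzero element of $\mathfrak m_X$ has rank two. By Lemma 4.6, the set contains such an element. It must be isoclinic, so $n=2$. ∎

**Lemma 4.8.** *Neither $\mathfrak f_4$ nor $\mathfrak{so}(n)$, for odd $n\ge9$, has a closed set consisting of long elements.*

*Proof.* Suppose that $S$ is such a set.

*The case $\mathfrak f_4$.* For $X\in S$, we have $\mathfrak c_X=\mathfrak{sp}(3)$. By Lemma 4.6, projecting $S\cap(\mathfrak s_X\oplus\mathfrak c_X)$ to $\mathfrak c_X$ gives a closed set of $\mathfrak{sp}(3)$. The long roots of $\mathfrak f_4$ restrict to a Cartan subalgebra of $\mathfrak{sp}(3)$ as $0$, $\pm2e_j$, or $\pm e_1\pm e_2\pm e_3$. Every nonzero projection is thus long or isoclinic. This contradicts Lemma 4.7.

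*The case $\mathfrak{so}(n)$.* After scaling, each $X\in S$ is an orthogonal complex structure on a four dimensional subspace $U_X\subset\mathbb R^n$, and vanishes on $U_X^\perp$. The space $\mathfrak m_X$ consists of the elements that map each of $U_X$, $U_X^\perp$ into the other. An element of $\mathfrak c_X$ preserves $U_X$, and acts there as a multiple of an orthogonal complex structure. Let $\tau_X$ be $-1$ on $U_X$ and $1$ on $U_X^\perp$. We claim that
$$\tau_XY\tau_X=\pm Y\qquad\text{for all }X,Y\in S.\tag{1}$$

This is clear if $Y$ has no component in $\mathfrak m_X$. Otherwise, Lemma 4.6 gives $Y=Y_0+cZ$, with $Y_0\in\mathfrak c_X$, $Z\in S\cap\mathfrak m_X$ and $c\ne0$. Then $U_Z=P\oplus P'$, where $Z$ exchanges the planes $P\subset U_X$ and $P'\subset U_X^\perp$.

Since $\langle Y,Z\rangle\ne0$, Lemma 4.6 applied to $Z$ shows that $Y$ has no component in $\mathfrak m_Z$. So $Y$ preserves $U_Z$. Therefore $Y_0$ preserves $P$ and $P'':=U_X\cap P^\perp$.

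Let $Y_0$ act on $U_X$ as $a$ times a complex structure. On $P''$ we have $Y=Y_0$, so $|a|\in\{0,1\}$. For a unit vector $e\in P$, we have $1\ge|Ye|^2=a^2+c^2$. Hence $a=0$. It follows that $Y$ is invertible on $U_Z$, so $U_Y=U_Z$. The complex structure $Y$ maps $P$ onto $P'$, and hence $P'$ onto $P$. Thus $Y\in\mathfrak m_X$, which proves (1).

By (1), each $\tau_X$ preserves each $U_Y$, so the $\tau_X$ commute. In a common orthonormal eigenbasis, each $U_X$ corresponds to a 4-element subset of $\{1,\dots,n\}$. Any two of these subsets meet in an even number of points. Indeed, $Y$ either preserves $U_Y\cap U_X$ or exchanges it with $U_Y\cap U_X^\perp$. Since $S$ spans $\mathfrak{so}(n)$, every pair of indices lies in one of the subsets.

Take the subsets containing $1$, and delete $1$ from each. We obtain 3-element sets that cover $n-1\ge8$ points, with any two distinct sets meeting in exactly one point. If they all share a point, they cover an odd number of points. This is impossible, since $n-1$ is even.

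Otherwise, three of them form a triangle $\{a,b,z\}$, $\{b,c,x\}$, $\{c,a,y\}$. A set containing a seventh point $p$ must be $\{a,x,p\}$, $\{b,y,p\}$ or $\{c,z,p\}$. Two such sets meet in exactly one point only if they have the same $p$. So at most seven points are covered, again a contradiction. ∎

*Proof of item 1 of Theorem 4.1.* Below, $h$ ranges over the characteristics of the triples of $S$. By Lemma 3.3, every element of $S$ is conjugate to a real multiple of some $\mathrm ih$. We use Lemma 3.5 throughout.

*Case 1: some $\lambda\in\Lambda(S)$ has level at least $3$.* Then $\theta(h)=2$ and $\lambda(h)=4$ for every $h$. So every triple of $S$ is minuscule.

If $\mathfrak g=\mathfrak e_7$, Lemmas 4.4 and 3.3 give a triple of $S$ inside the centralizer $\mathfrak f_4$. It would be minuscule in $\mathfrak f_4$, which is impossible. Thus $\mathfrak g$ is classical.

If $\mathfrak g=\mathfrak{so}(n)$ and some $h$ equals $(2,0,\dots,0)$, then $\Lambda(S)$ lies in family II. In all other cases, every element of $S$ is isoclinic, and $n$ is a power of $2$ by Lemma 4.5. Then $\Lambda(S)$ lies in family III, up to a diagram automorphism. For $\mathfrak{so}(8)$ it lies instead in a triality image of family II.

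*Case 2: all weights in $\Lambda(S)$ have level at most $2$.* Only the algebras without family I need attention.

*(a) $\mathfrak g=\mathfrak{sp}(n)$.* Suppose that $\lambda\in\Lambda(S)$ is not in family IV. Then $\lambda_1=2$ and $\lambda_2\ge1$. We have $\theta(h)=2h_1$.

If $h_1=2$, then $h_2=2$, because integer spins have even multiplicity in a symplectic representation. This gives $\lambda(h)\ge6$, which is impossible. So $h$ consists of $k$ ones followed by zeros. If $k\ge2$, then $\lambda(h)=4$, no root takes the value $1$, and $k=n$.

Thus every element of $S$ is long or isoclinic. By Lemma 4.7, $n$ is a power of $2$ and some $h$ equals $h_*$. Hence $\Lambda(S)$ lies in family III.

*(b) $\mathfrak g=\mathfrak{so}(n)$, with $n\ge9$ odd.* The only nonzero weight of level at most $2$ outside family II is $\lambda=(\frac32,\frac12,\dots,\frac12)$. Suppose that $\lambda\in\Lambda(S)$. The $h_j$ are nonnegative integers, and
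$$\theta(h)=h_1+h_2,\qquad\lambda(h)=h_1+\tfrac12\textstyle\sum_jh_j .$$
If $\theta(h)=4$, then $\lambda(h)\le4$ forces $h=(2,2,0,\dots,0)$. Let $\theta(h)=2$. The choice $h=(2,0,\dots,0)$ gives $\lambda(h)=3$, so $h_1=h_2=1$. The root $e_1$ then takes the value $1$. Hence $\lambda(h)\le2$ and $h=(1,1,0,\dots,0)$. All elements of $S$ are therefore long, contrary to Lemma 4.8.

*(c) $\mathfrak g=\mathfrak f_4$.* The nonzero weights of level at most $2$ outside family IV are $(\frac32,\frac12,\frac12,\frac12)$ and $(2,0,0,0)$. Suppose that one of them, $\lambda$, lies in $\Lambda(S)$. The $h_j$ are nonnegative integers, $h_1\ge h_2+h_3+h_4$, and $\theta(h)=h_1+h_2$.

If $\theta(h)=4$, then $\lambda(h)\le4$ forces $h=(2,2,0,0)$. If $\theta(h)=2$, then $h$ is $(1,1,0,0)$ or $(2,0,0,0)$. The latter is impossible: it gives $\lambda(h)\in\{3,4\}$, while the root $(\frac12,\frac12,\frac12,\frac12)$ takes the value $1$. Again all elements of $S$ are long, contrary to Lemma 4.8. ∎

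### 4.3 Constructions from Pauli operators

For item 2 of Theorem 4.1, it suffices by Lemma 3.3 to produce a closed set for each family. Most cases follow from the next lemma.

**Lemma 4.9.** *Let $\mathfrak g$ act on $\mathcal H_k$. Suppose that each $X\in S$ acts as a real multiple of a sum of one, two, or four commuting skew-Hermitian Pauli operators. When there are four, let $\Pi_X$ be their product. Suppose that the $\Pi_X$ commute, and that $\Pi_XY=\pm Y\Pi_X$ for all $Y\in S$. Then $\mathcal H_k$ is $S$-finite.*

*Proof.* Consider the elements of $\mathcal A_k$ that lie in a joint eigenspace of the $\Pi_X$. They form finitely many real lines, and they span $\mathcal H_k$ by (P2). Elements of $S$ map joint eigenspaces into joint eigenspaces. It remains to show that $Xf\in\mathcal A_k$ for every such $f$.

For one or two terms this follows from (P3). For four terms, put $A:=P_1^{-1}P_2$ and $B:=P_1^{-1}P_3$, which are commuting involutions. Since $\Pi_Xf=\pm f$,
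$$(P_1+P_2+P_3+P_4)f=P_1(1+A+B\pm AB)f .$$
Now use the factorizations
$$1+A+B+AB=(1+A)(1+B),$$
$$1+A+B-AB=\tfrac{1-\mathrm i}2(1+\mathrm iA)(1+\mathrm iB)(1-\mathrm iAB).\qquad∎$$

The following special case will be used several times.

**(T)** *If each $X\in S$ acts on $W=\mathcal H_k$ as a real multiple of a Pauli operator, then $W^{\otimes a}\otimes\overline W^{\otimes b}$ is $S$-finite whenever $a+b\in\{1,2,4\}$.*

Indeed, $\overline P=\pm P$ for every Pauli operator $P$. For $a+b=4$ we get $\Pi_X=\pm P^{\otimes4}$. These operators commute, and each has the same commutation sign with all four terms of any $Y\in S$.

*Family II.* Let $S$ consist of the matrices $\Omega_{ab}=e_ae_b^\top-e_be_a^\top$. The Clifford generators $\gamma_1,\dots,\gamma_n$ can be realized as Pauli operators on the spin module $\Delta$, where $\Omega_{ab}$ acts as $\frac12\gamma_a\gamma_b$.

The representations with $\lambda_1=\frac12$ occur in $\Delta$. Those with $\lambda_1=1$ are constituents of exterior powers of $\mathbb C^n$, and occur in $\Delta^{\otimes2}$. A dominant weight with $\lambda_1=2$ is a sum of two with $\lambda_1=1$, so its representation occurs in $\Delta^{\otimes4}$. Apply (T).

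*Family III, except for $\mathfrak{so}(16)$.* Let $W$ be the defining representation, and $S$ the set of Pauli operators in $\mathfrak g$. This set spans $\mathfrak{su}(W)$. The other two algebras are the fixed points of $X\mapsto J\overline XJ^{-1}$, where $J$ is the identity or a real skew-symmetric Pauli operator. This map sends each Pauli operator to plus or minus itself. So $S$ is closed in all three cases.

For $\mathfrak{su}(n)$, normalize $\lambda_{n/2}=0$. Then $V_\lambda$ occurs in $W^{\otimes a}\otimes\overline W^{\otimes b}$ with $a+b=\sum|\lambda_j|=\lambda(h_*)$. For $\mathfrak{sp}(n)$, it occurs in $W^{\otimes\lambda(h_*)}$.

For $\mathfrak{so}(2m)$ with $m\ge8$, we have $\lambda(h_*)\ge(m-2)|\lambda_m|$. An integer weight in the family therefore has $\lambda_m=0$, and $V_\lambda$ occurs in $W^{\otimes\lambda(h_*)}$. Statement (T) covers all these weights. Half-integer weights belong to the family only for $m=8$, where they are
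$$(\tfrac12,\dots,\tfrac12)\quad\text{and}\quad(\tfrac32,\tfrac12,\dots,\tfrac12,-\tfrac12).\tag{2}$$
We return to $\mathfrak{so}(16)$ in §4.5.

*Family IV for $\mathfrak{sp}(n)$.* Let $S$ consist of the quaternionic matrices
$$X_{ab}(q):=qe_{ab}-\bar qe_{ba},\qquad pe_{aa},\qquad p(e_{aa}\pm e_{bb}),$$
where the $e_{ab}$ are matrix units, $a\ne b$, $q\in Q_8$, and $p\in\{\mathbf i,\mathbf j,\mathbf k\}$. This set is closed because elements of $Q_8$ commute or anticommute. The two brackets that need checking are
$$[p(e_{aa}\pm e_{bb}),X_{ab}(q)]=X_{ab}(pq\mp qp),$$
$$[X_{ab}(q),X_{ab}(r)]=(r\bar q-q\bar r)e_{aa}+(\bar rq-\bar qr)e_{bb}.$$

On $\mathbb H^n=\mathbb R^{4n}$, each element of $S$ is a sum of two or four matrices $\pm\Omega_{st}$ with disjoint index pairs. On the spin module of $\mathfrak{so}(4n)$, it thus has the form required in Lemma 4.9.

Let $\Gamma_a$ be the product of the four Clifford generators belonging to the $a$th copy of $\mathbb H$. Each $\Pi_X$ equals $\pm\Gamma_a\Gamma_b$. The $\Gamma_a$ commute, and each commutes or anticommutes with each element of $S$. So the spin module is $S$-finite. Its restriction to $\mathfrak{sp}(n)$ is $\bigwedge\mathbb C^{2n}$, which contains all fundamental representations. The remaining member of the family is the adjoint representation.

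*Family I for $\mathfrak{so}(7)$ and $\mathfrak g_2$.* Index the basis of $\mathbb R^8$ by $\mathbb F_2^3$, and define
$$S_8:=\{\Omega_{ab}\pm\Omega_{cd}\mid a,b,c,d\text{ distinct},\ a+b=c+d\}.$$
Call $a+b$ the *direction* of such an element. Elements with the same direction commute.

Two elements with directions $v\ne w$ lie in the subalgebra $\mathfrak{so}(4)\oplus\mathfrak{so}(4)$ defined by the two cosets of $\langle v,w\rangle$. Within one summand, call $\pm\Omega_{ab}$ a *single* and $\pm\Omega_{ab}\pm\Omega_{cd}$ a *double*. For directions $v$ and $w$, the bracket has direction $v+w$, and:

- two singles give a single;
- a single and a double give a double;
- two doubles give zero or twice a double.

An element of $S_8$ with direction $v$, $w$ or $v+w$ is either a double in one summand or a sum of one single from each. Hence $S_8$ is closed.

The elements that avoid the index $0$ span $\mathfrak{so}(7)$. Take octonion units with $e_ae_b=\pm e_{a+b}$. Then $\mathfrak g_2$ is the kernel of the map $\Omega_{ab}\mapsto e_ae_b$ on $\mathfrak{so}(7)$. It too is spanned by elements of $S_8$, three in each direction (compare [2, 18]).

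Each $X\in S_8$ acts on the spin module $\Delta$ as $\frac12(P+P')$, with $P,P'$ commuting skew-Hermitian Pauli operators. The same holds on $\mathbb C^8=\mathcal H_3$. Indeed, $X$ is there the translation by its direction $v$, composed with multiplication by $\pm\chi(1\pm\chi')/2$. Here $\chi,\chi'$ are characters of $\mathbb F_2^3$ with $\chi(v)=-1$ and $\chi'(v)=1$. In both representations, $PP'=\exp(\pi X)$.

On a tensor product of two of these representations, $\Pi_X$ is therefore the action of
$$\exp(\pi X)=\pm\gamma_a\gamma_b\gamma_c\gamma_d\in\mathrm{Spin}(8).$$
These group elements commute, because affine planes of $\mathbb F_2^3$ meet in an even number of points. Each acts on $\mathbb R^8$ as $\pm\chi'$, and so sends every $Y\in S_8$ to $\pm Y$.

By Lemma 4.9, $\mathbb C^8$, $\Delta$, and their tensor products with two factors are $S_8$-finite. Their restrictions contain all representations of level at most $2$. These have dimensions $7,8,21,27,35,48$ for $\mathfrak{so}(7)$, and $7,14,27$ for $\mathfrak g_2$.

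### 4.4 Representations of level two in the simply laced case

Let $\mathfrak g$ be of type $A$, $D$ or $E$, with roots of squared length $2$. Choose a Chevalley basis $\{E_\alpha,H_\alpha\}$ with $E_\alpha^*=E_{-\alpha}$. The set
$$S_0:=\{\mathrm iH_\alpha,\ E_\alpha-E_{-\alpha},\ \mathrm i(E_\alpha+E_{-\alpha})\}$$
is distinguished [2, Thm. 1.7]; the reason is that $\alpha+\beta$ and $\alpha-\beta$ are never both roots.

**Proposition 4.10.** *If $\ell(\lambda)\le2$, then $V_\lambda$ is $S_0$-finite.*

For a vector of weight $\mu$, call $\langle\mu,\alpha\rangle$ its *$\alpha$-weight*. The hypothesis says that all $\alpha$-weights in $V_\lambda$ have absolute value at most $2$.

The elements $n_\alpha:=\exp\frac\pi2(E_\alpha-E_{-\alpha})$ generate a finite group $N$, which permutes the vectors $\pm E_\beta$ [19]. Only spins $0,\frac12,1$ occur for each root. Hence a weight vector $w$ satisfies:
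$$
\begin{array}{ll}
n_\alpha w=(E_\alpha-E_{-\alpha})w&\text{if its $\alpha$-weight is }\pm1,\\
n_\alpha E_\alpha w=E_{-\alpha}w&\text{if its $\alpha$-weight is }0,\\
E_{-\alpha}E_\alpha w=2w,\quad E_\alpha^2w=2n_\alpha w\quad&\text{if its $\alpha$-weight is }-2.
\end{array}\tag{3}
$$

We first control the individual operators $E_\beta$. Let $v_\lambda$ be a highest weight vector. Let $\mathcal U_k$ be the set of real multiples of the vectors
$$E_{\alpha_k}\cdots E_{\alpha_1}nv_\lambda,\qquad n\in N,$$
in which each $E_{\alpha_j}$ is applied to a vector of $\alpha_j$-weight $-2$. Each such step lowers the squared length of the weight by $2$. So $\mathcal U:=\bigcup_k\mathcal U_k$ is a finite union of real lines. It is invariant under $N$.

**Lemma 4.11.** *The set $\mathcal U$ is invariant under every $E_\beta$. In particular, it spans $V_\lambda$ over $\mathbb C$.*

*Proof.* Let $u\in\mathcal U_k$, and use induction on $k$. If $u$ has positive $\beta$-weight, then $E_\beta u=0$. If its $\beta$-weight is $-1$, then $E_\beta u=n_\beta u$. If it is $-2$, then $E_\beta u\in\mathcal U_{k+1}$.

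Let the $\beta$-weight be $0$. If $k=0$, then $E_\beta u=0$, since no weight is longer than $\lambda$. Otherwise $u=E_\alpha u'$, where $u'\in\mathcal U_{k-1}$ has $\alpha$-weight $-2$. There are four cases.

- If $\beta=\pm\alpha$, apply (3).
- If $\langle\alpha,\beta\rangle=0$, then $E_\beta u=E_\alpha(E_\beta u')$. Here $E_\beta u'$ lies in $\mathcal U$ by induction, and has $\alpha$-weight $-2$.
- If $\langle\alpha,\beta\rangle=1$, then $E_\beta u=E_\alpha E_\beta u'=n_\alpha n_\beta u'$.
- If $\langle\alpha,\beta\rangle=-1$, then $E_\beta u'=0$. So $E_\beta u=\pm E_{\alpha+\beta}u'=\pm n_{\alpha+\beta}u'$. ∎

The operators $E_\beta\pm E_{-\beta}$ produce sums of weight vectors. We now show that the coefficients of these sums are always stabilizer vectors.

*Proof of Proposition 4.10.* Let $u\in\mathcal U$ have weight $\mu$. Let $B=(\beta_1,\dots,\beta_k)$, with $k\ge0$, be roots orthogonal to one another and to $\mu$. For $f\in\mathcal A_k$, define
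$$[u,B,f]:=\sum_{\epsilon\in\{\pm1\}^k}f(\epsilon)u_\epsilon,\qquad u_\epsilon:=E_{\epsilon_1\beta_1}\cdots E_{\epsilon_k\beta_k}u .$$
The operators in $u_\epsilon$ commute. The set $\mathcal V$ of all such vectors is a finite union of real lines. It is invariant under $N$ and under multiplication by $\mathrm i$, and it spans $V_\lambda$ over $\mathbb R$. It suffices to show that $\mathcal V$ is invariant under $H_\delta$ and under $T:=E_\delta+sE_{-\delta}$, for every root $\delta$ and $s=\pm1$.

By (3), the $u_\epsilon$ are $N$-translates of one another, so we may assume that all are nonzero. The $\delta$-weight of $u_\epsilon$ is $L(\epsilon)=\langle\mu,\delta\rangle+\sum_j\epsilon_j\langle\beta_j,\delta\rangle$. Consequently,
$$d:=|\langle\mu,\delta\rangle|+\sum_j|\langle\beta_j,\delta\rangle|\le2 .$$
The operator $H_\delta$ multiplies $f$ by $L$. By this bound, multiplication by $L$ is a sum of at most two Pauli operators. Hence $H_\delta\mathcal V\subset\mathcal V$.

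Put $v:=[u,B,f]$. If $d=0$, then $Tv=[u,(B,\delta),f\otimes(1,s)]$. If $d=1$, then $Tv$ equals $n_\delta v$ or $-n_\delta H_\delta v$, by (3).

Let $d=2$. We may change the signs of $\delta$ and of the $\beta_j$, and reorder the $\beta_j$. Four cases remain. In each, $\delta$ is orthogonal to those of $\mu,\beta_1,\dots,\beta_k$ that are not mentioned.

*(a) $\langle\mu,\delta\rangle=2$.* Then $Tv=[E_{-\delta}u,B,sf]$.

*(b) $\delta=\beta_1$.* Since $E_\delta E_{-\delta}u=E_{-\delta}E_\delta u$,
$$Tv=[E_\delta E_{-\delta}u,\ (\beta_2,\dots,\beta_k),\ sf(+,\cdot)+f(-,\cdot)].$$

For the last two cases we need an observation.

**(∗)** *Let $\rho$ be a root with $\langle\rho,\beta_1\rangle=\pm1$. A weight vector of $\rho$-weight $0$ and $\beta_1$-weight $\pm2$ is annihilated by $E_{\pm\rho}$.*

Indeed, one of its two images has $\beta_1$-weight $\pm3$ and so vanishes. The other then vanishes by (3).

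*(c) $\langle\mu,\delta\rangle=\langle\beta_1,\delta\rangle=1$.* By (∗), $T$ annihilates the terms with $\epsilon_1=-1$. So
$$Tv=[E_{-\delta}E_{\beta_1}u,\ (\beta_2,\dots,\beta_k),\ sf(+,\cdot)].$$

*(d) $\langle\beta_1,\delta\rangle=\langle\beta_2,\delta\rangle=1$.* By (∗), $T$ annihilates the terms with $\epsilon_1\ne\epsilon_2$. The vector $\eta:=\beta_1+\beta_2-\delta$ is a root orthogonal to $\mu,\beta_3,\dots,\beta_k$. Put
$$z:=E_{\beta_1}E_{\beta_2}u,\qquad w_+:=E_{-\delta}z,\qquad w_-:=E_\delta E_{-\beta_1}E_{-\beta_2}u=E_\delta n_{\beta_1}n_{\beta_2}z .$$
The vectors $w_\pm$ have weights $\mu\pm\eta$ and norm $\sqrt2|z|$. We claim that $w_-=\pm n_\eta w_+$.

The roots $\pm\beta_1,\pm\beta_2,\pm\delta,\pm\eta,\pm(\beta_1-\delta),\pm(\beta_2-\delta)$ define a subalgebra $\mathfrak{sl}_4$. The vector $z$ has $\rho$-weight $2$ for $\rho=\beta_1,\beta_2,\delta,\eta$. By (∗), it is annihilated by the four operators $E_{\pm(\beta_j-\delta)}$. So, for a suitable ordering of the roots, $z$ is a highest weight vector of weight $2\omega_2$ for $\mathfrak{sl}_4$.

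It generates a copy of $\mathrm{Sym}^2_0\mathbb C^6$, in which every root occurs as a weight with multiplicity one. Both $w_-$ and $n_\eta w_+$ lie in the real form of this module generated from $z$ by $\mathfrak{sl}_4(\mathbb R)$. They have the same weight and the same norm. This proves the claim.

Let $u':=\frac12E_{-\eta}w_+\in\mathcal U$. Then $E_\eta u'=w_+$, and $E_{-\eta}u'=n_\eta w_+=\pm w_-$. Hence $Tv=[u',(\eta,\beta_3,\dots,\beta_k),f']$, where
$$f'(+,\cdot)=sf(+,+,\cdot),\qquad f'(-,\cdot)=\pm f(-,-,\cdot).$$
To obtain $f'$ from $f$, multiply by $(1+\epsilon_1\epsilon_2)/2$, contract the second variable against $(1,1)$, and apply a Pauli operator. So $f'\in\mathcal A_{k-1}$.

In every case $Tv\in\mathcal V$, by Lemma 4.11 and (P3). ∎

### 4.5 The two remaining cases

*Family III for $\mathfrak{so}(16)$.* In $\mathfrak e_8$, the elements $E_\alpha-E_{-\alpha}$ span a subalgebra $\mathfrak k\cong\mathfrak{so}(16)$. Let $S:=S_0\cap\mathfrak k$. Choose a Cartan subalgebra of $\mathfrak k$. In suitable coordinates, the roots of $\mathfrak e_8$ are the roots $\pm e_a\pm e_b$ of $\mathfrak k$, together with the vectors $(\pm\frac12,\dots,\pm\frac12)$ having an even number of minus signs.

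The weights (2) are vectors of squared lengths $2$ and $4$ in the $E_8$ lattice. They are thus extremal weights of the two $\mathfrak e_8$-modules of level $2$, which have dimensions $248$ and $3875$. Being dominant for $\mathfrak k$, they are highest weights of $\mathfrak k$-submodules. By Proposition 4.10, they belong to $\Lambda(S)$.

We must show that the same $S$ serves for the integer weights. An element $X=E_\alpha-E_{-\alpha}$ is long in $\mathfrak e_8$. The $(-4)$-eigenspace of $\operatorname{ad}(X)^2$ is spanned by $\mathrm iH_\alpha$ and $\mathrm i(E_\alpha+E_{-\alpha})$, and is orthogonal to $\mathfrak k$. So $\mathrm iX$ is conjugate within $\mathfrak k$ to a half-integer root. Hence $(2X)^2=-1$ on $\mathbb C^{16}$.

Two noncommuting elements of $S$ belong to a common triple. This triple acts on $\mathbb C^{16}$ with spin $\frac12$ only, so the two elements anticommute. The operators $2X$ and the scalar $\mathrm i$ therefore generate an irreducible group whose elements commute up to sign and square to $\pm1$. A choice of symplectic basis in its quotient by the scalars identifies it with the Pauli group of $\mathcal H_4$. Statement (T) now gives the integer weights.

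*Family IV for $\mathfrak f_4$.* By [2, Thm. 1.7], the compact algebra $\mathfrak f_4$ has a distinguished set $S$ consisting of iterated brackets of the elements $\mathrm iH_\alpha$, $E_\alpha-E_{-\alpha}$, $\mathrm i(E_\alpha+E_{-\alpha})$. The adjoint representation is $S$-finite. Let $V$ be the real representation of dimension $26$.

Let $T_2$ be the 2-torsion subgroup of the maximal torus. Let $A$ be the elementary abelian subgroup of $F_4=\mathrm{Aut}(\mathfrak f_4)$ generated by $T_2$ and the involution $E_\alpha\mapsto-E_{-\alpha}$. The three kinds of elements above are joint eigenvectors of $A$. Hence so are all elements of $S$.

The nonzero weights of $V$ are the 24 short roots, each with multiplicity one. Modulo twice the root lattice, no root vanishes, and two short roots are congruent only if they are equal or opposite. The involution exchanges opposite weight spaces. Thus $V$ is the sum of its zero weight space $V_0$ and 24 lines, each of which is a full joint eigenspace of $A$.

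An element $X\in S$ maps a joint eigenvector $v$ into one of these lines or into $V_0$. If $v$ and $Xv$ were both nonzero elements of $V_0$, then $X$ would be fixed by $T_2$. It would then lie in the Cartan subalgebra, giving $Xv=0$. So the 24 lines and their images under $S$ form a finite invariant set. Its span is a nonzero submodule, and hence is $V$.

This completes the proof of Theorem 4.1. ∎

### 4.6 On homogeneous spaces

*Proof of Corollary 4.2.* Consider the $K$-fixed vectors $\xi$ in sums of representations from $\mathcal F$. The smallest of their stabilizers is $K^{\mathcal F}$. It is attained when the components of $\xi$ run through bases of the $K$-fixed subspaces. Now combine Proposition 3.6 with Theorem 4.1. ∎

*Proof of Corollary 4.3.* For item 1, write the group as $G/Z$, with $G$ simply connected. Each simple ideal has a family containing the highest root and all minuscule weights. Take II for odd orthogonal algebras, IV for $\mathfrak{sp}(n)$ and $\mathfrak f_4$, and I otherwise. Let $S$ be the union of corresponding distinguished sets.

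Outer tensor products of trivial or minuscule representations are $S$-finite, as one sees by taking tensor products of the finite sets. Every character of the center of $G$ is the central character of such a product. Add the adjoint representation to those products on which $Z$ acts trivially. The sum is $S$-finite and has kernel $Z$. A basis of it, viewed as one vector in a direct sum of copies, has stabilizer $Z$. Apply Proposition 3.6.

For item 2, take $G$ simply connected. Since $\mathfrak k$ is a maximal subalgebra, the pair exists exactly when some $V_\lambda$ in a family has a nonzero $K$-fixed vector. The weights with such a vector are given by the Cartan–Helgason theorem [20, Ch. V, Thm. 4.1], and are tabulated in [21]. The following choices lie in families:

| Type | $\lambda$ | Type | $\lambda$ |
|---|---|---|---|
| Hermitian | $\theta$ | EIV, EIX | $\omega_1$ |
| AI, EI, G | $2\omega_1$ | EV | $2\omega_7$ |
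| AII, CII | $\omega_2$ | EVI | $\omega_6$ |
| BDI | $(1,\dots,1,0,\dots,0)$ | FII | $\omega_4$ |
| EII | $\omega_1+\omega_6$ | | |

In type BDI, the number of ones is the rank of the symmetric space.

The remaining types, FI and EVIII, are the two pairs in the statement. They correspond to split real forms, so a $K$-fixed vector exists only if $\lambda$ is twice a dominant weight. For $\mathfrak f_4$, the family is $\{\omega_1,\omega_4\}$, which contains no such weight. For $\mathfrak e_8$, every nonzero dominant weight has level at least $2$, so its double has level at least $4$. ∎

## 5 Conclusions

On a compact connected manifold, codistinguished functions force the control vector fields to span a compact semi-simple Lie algebra. They also confine the observations to finitely many irreducible representations of that algebra. As a result, each dimension has only finitely many compact state spaces of distinguished ensemble systems.

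For compact simple Lie algebras we determined the admissible representations exactly, and constructed the required finite sets. Corollary 4.2 thereby reduces the existence problem on a homogeneous space of a compact simple group to a computation of fixed vectors in finitely many listed representations.

Three cases are not settled here. For compact semi-simple algebras that are not simple, we proved finiteness but gave no list; a distinguished set need not split along the simple ideals, as the $\Omega_{ab}$ in $\mathfrak{so}(4)$ show. We did not treat the pre-distinguished systems of [1]. Finally, the spin bound fails for noncompact algebras, since the standard basis of $\mathfrak{sl}(2,\mathbb R)$ preserves the weight lines of every finite dimensional irreducible representation.
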